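# Non-Conservative Projection Inference for Set-Identified SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection inference for set-identified Structural Vector Autoregressions uses a Wald ellipsoid whose radius grows with the number of reduced-form parameters. I construct a data-dependent radius that is never larger and that, under arbitrary identifying restrictions, retains uniform frequentist coverage and robust Bayesian credibility of at least $1-\alpha$. Both converge to exactly $1-\alpha$ wherever the bounds of the identified set are regular. The construction needs no grid, and the number of simulation draws it requires does not depend on the size of the VAR. For semialgebraic restrictions I also find the smallest valid limiting radius at every parameter value, including kinks and discontinuities of the bounds.

## 1. Introduction

In a Structural Vector Autoregression (SVAR) identified by sign or zero restrictions, the data reveal the reduced-form parameters, and the restrictions confine each impulse response to a set. Standard Bayesian inference about such responses depends on the prior however long the sample is. This has prompted a search for procedures with frequentist or prior-robust guarantees.

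Gafarov, Meier and Montiel Olea (2025) [henceforth, GMM] obtain both guarantees at once. They show that projecting a $1-\alpha$ Wald ellipsoid for the $d$ reduced-form parameters gives a simultaneous band with asymptotic coverage and robust credibility of at least $1-\alpha$, whatever the restrictions.

The price is a radius of order $\sqrt d$. GMM shrink the radius to remove the excess credibility. They do not pursue the frequentist counterpart, which appears to call for a $d$-dimensional grid. Their shrunken region is not a substitute: Section 6 gives an SVAR in which its nominal level is 68% and its limiting coverage is below 5%.

The main result of this paper removes both excesses without a grid and without conditions on the restrictions. The new region lies inside GMM's baseline region in every sample and keeps both of its guarantees. It is asymptotically exact in both senses at regular parameter values. A second result determines the best radius at the remaining parameter values.

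Section 2 summarizes the results and earlier work. Sections 3 and 4 establish coverage and credibility. Section 5 studies exactness and optimality. Section 6 discusses computation and an example, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Overview and Related Literature

### 2.1. Overview

Let $CS_T(r)$ be the band for $H$ impulse-response coefficients obtained by projecting the Wald ellipsoid of radius $r$. Write $\chi_{s,a}$ for the square root of the $a$ quantile of the $\chi^2_s$ distribution. GMM's baseline radius is $\chi\equiv\chi_{d,1-\alpha}$. This paper changes only the radius.

**General Applicability:** The proposal is to *screen* the bounds of the identified set for approximate linearity. If they pass, the radius is a sup-$t$ critical value, which is at most $\Phi^{-1}(1-\alpha/(2H))$. Otherwise it is a fallback, such as $\chi$. Theorems 3.1 and 4.1 show that this pretest preserves both guarantees, even for discontinuous bounds.

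**Computational Feasibility:** The screen adds one optimization program per bound and evaluates each bound at $2d+M+2$ points, of which $M$ are random. The coverage lost by using a finite $M$ has a bound that is free of $d$.

**Exactness:** At regular parameter values the screen passes, and coverage and credibility both tend to $1-\alpha$ (Theorem 5.1). In GMM's application, where $d=27$, $H=84$ and $\alpha=0.32$, the baseline radius is about 5.5. The sup-$t$ radius is at most 2.9, and at most 1 for a single coefficient.

**Singular Points:** For semialgebraic restrictions, a more expensive fallback converges at *every* parameter value to the smallest valid radius, up to an arbitrarily small floor (Theorem 5.2). That radius is controlled by the codimension of the singularity. It can equal $\chi$ only on a subset of $\mathbb R^d$ of dimension at most one (Theorem 5.3).

**Scope:** The results are asymptotic, with $d$ and $H$ fixed, and they presume that optimization programs are solved globally. Exactness and optimality refer to coverage of the identified set, and optimality is among choices of the radius. I do not study how often the screen passes in short samples.

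### 2.2. Related Literature

a) GMM is the closest paper, and I use their region and their Bayesian calibration. The Bonferroni bands of Granziera, Moon and Schorfheide (2018) are uniformly valid under rank conditions, but conservative. The delta method of Gafarov, Meier and Montiel Olea (2018) and the robust Bayesian method of Giacomini and Kitagawa (2021) have pointwise frequentist justifications based on differentiability. Kitagawa et al. (2020) explain why credible sets can fail to be confidence sets without it. Montiel Olea and Plagborg-Møller (2019) develop sup-$t$ bands for point-identified SVARs.

b) Kaido, Molinari and Stoye (2019) introduced calibrated projection for moment inequalities, and Bugni, Canay and Shi (2017) use profiling. Both impose regularity conditions on the moment functions. The coverage results below impose none on the restrictions.

c) Maximizing a critical value over a first-stage set is due to Berger and Boos (1994); see also Dufour (2006). Stanley et al. (2025) use it to calibrate a projection radius for a scalar functional in a Gaussian model with known variance. My second fallback is this device. What I add about it is uniform validity for arbitrary bounds under weak convergence alone, together with Theorems 5.2 and 5.3. Drton (2009) uses semialgebraic geometry to obtain pointwise limits of likelihood ratio statistics. Bei and Navjeevan (2026) obtain uniformly valid minimum distance intervals for smooth functions with a vanishing gradient.

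d) Switching between a standard and a robust critical value appears in Andrews and Cheng (2012). Andrews and Mikusheva (2016) use curvature to bound the distribution of minimum distance statistics for smooth hypotheses. To my knowledge, the screen below and its dimension-free analysis are new.

## 3. Basic Model, Main Assumptions, and Frequentist Results

### 3.1. Model

Consider the $n$-variable SVAR with $p\ge1$ lags,
$$Y_t=A_1Y_{t-1}+\dots+A_pY_{t-p}+B\varepsilon_t,\qquad \mathbb E[\varepsilon_t]=0,\quad \mathbb E[\varepsilon_t\varepsilon_t']=I_n .$$
Put $A=(A_1,\dots,A_p)$, $\Sigma=BB'$ and $\mu=(\mathrm{vec}(A)',\mathrm{vech}(\Sigma)')'\in\mathbb R^d$, so that $d\ge2$. Let $C_k(A)$ be the $k$-th moving-average matrix. The vector of interest $\lambda^H$ has entries $\lambda_h(A,B)=e_{i_h}'C_{k_h}(A)Be_{l_h}$ for $h=1,\dots,H$. Cumulative responses are handled identically.

The restrictions are an arbitrary set $\mathcal R(\mu)\subseteq\mathbb R^{n\times n}$ for each $\mu$. The identified set is
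$$\mathcal I(\mu)=\{\lambda^H(A,B): BB'=\Sigma,\ B\in\mathcal R(\mu)\}.$$
Let $\Theta=\{\mu:\mathcal I(\mu)\ne\emptyset\}$. I write all $2H$ bounds as upper bounds:
$$f_h(\mu)=\sup_{\lambda\in\mathcal I(\mu)}\lambda_h,\qquad f_{H+h}(\mu)=\sup_{\lambda\in\mathcal I(\mu)}(-\lambda_h).$$
They are bounded on bounded subsets of $\Theta$ and equal $-\infty$ outside $\Theta$.

Let $\hat\mu_T$ be the least squares estimator and $\hat\Omega_T$ an estimator of its asymptotic variance. With $|x|_W=(x'W^{-1}x)^{1/2}$, define
$$E_T(r)=\{\mu:\sqrt T|\mu-\hat\mu_T|_{\hat\Omega_T}\le r\},\qquad U_j(r)=\sup_{\mu\in E_T(r)}f_j(\mu),$$
$$CS_T(r)=\prod_{h=1}^H[-U_{H+h}(r),\,U_h(r)].$$
Thus $\mathcal I(\mu)\subseteq CS_T(r)$ if and only if $f_j(\mu)\le U_j(r)$ for all $j\le 2H$.

Throughout, $\alpha\in(0,1/2)$ and $Z\sim\mathcal N(0,I_d)$. The suprema below are taken to be measurable.

### 3.2. Assumptions for frequentist inference

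Let $\mathcal P$ be a class of data distributions with $\mu(P)\in\Theta$.

**Assumption 3.1.** There are covariance matrices $\Omega(P)$, with eigenvalues bounded away from zero and infinity over $\mathcal P$, such that under every sequence $P_T\in\mathcal P$,
$$\Omega(P_T)^{-1/2}\sqrt T(\hat\mu_T-\mu(P_T))\overset{d}{\to}Z,\qquad \hat\Omega_T-\Omega(P_T)\overset{p}{\to}0 .$$

GMM assume only that $E_T(\chi)$ covers $\mu$ uniformly. That condition is weaker, but it says nothing about any smaller ellipsoid, and Assumption 3.1 is the usual way to verify it. The standard sufficient conditions are a compact set of stable VARs, i.i.d. innovations with uniformly bounded moments of some order above four, and uniformly nonsingular $\Sigma$ and $\Omega(P)$.

**Definition 3.1 (Uniform validity).** A data-dependent radius $r_T$ is *uniformly valid* if
$$\liminf_{T\to\infty}\ \inf_{P\in\mathcal P}P\big(\mathcal I(\mu(P))\subseteq CS_T(r_T)\big)\ge1-\alpha. \tag{3.1}$$

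This implies uniform coverage of each $\lambda^H\in\mathcal I(\mu(P))$, which is the conclusion of GMM's Theorem 3.1.

### 3.3. Main result concerning frequentist inference

Fix a floor $r_0\in(0,\Phi^{-1}(1-\alpha)]$. Fix also a sequence $\kappa_T\to\infty$ that grows more slowly than every positive power of $T$, such as $\chi+\log T$.

**Fallback Radii:** Suppose that the ellipsoid were centered at $y+\hat\Omega_T^{1/2}Z/\sqrt T$, with $\hat\Omega_T$ held fixed. Let $q_T(y)$ be the infimum of the radii whose projection would then cover $\mathcal I(y)$ with probability at least $1-\alpha$. Note that $q_T(y)\le\chi$. The *baseline fallback* is $\chi$, and the *local fallback* is
$$r^L_T=\max\Big\{r_0,\ \sup_{y\in E_T(\kappa_T)}q_T(y)\Big\}.$$

**Screening Algorithm:** Write $\phi_j(z)=f_j(\hat\mu_T+\hat\Omega_T^{1/2}z/\sqrt T)$. Draw $\xi_1,\dots,\xi_M$ from $\mathcal N(0,I_d)$, independently of each other and of the data.

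1. Evaluate each $\phi_j$ at $0$ and at the $2d$ *axis points* $\pm\kappa_Te_i/2$. If any value is $-\infty$, the screen fails. Otherwise let $a_j\in\mathbb R^d$ have entries $[\phi_j(\kappa_Te_i/2)-\phi_j(-\kappa_Te_i/2)]/\kappa_T$, and put $\ell_j(z)=\phi_j(0)+a_j'z$.

2. Let $\hat g_j=a_j/|a_j|$, with $\hat g_j=0$ if $a_j=0$. Put $\hat c=c(\hat g)$, where $c(g)$ is the larger of $r_0$ and the $1-\alpha$ quantile of $\max_jg_j'Z$.

3. *Upper check:* verify that $\phi_j(z)\le\ell_j(z)+|a_j|/\kappa_T$ for all $|z|\le\kappa_T$.

4. *Lower check:* verify that $\phi_j(z)\ge\ell_j(z)-|a_j|/\kappa_T$ at the axis points, at $\hat c\hat g_j$, and at each $\xi_m$ with $|\xi_m|\le\kappa_T$.

5. If both checks hold for every $j$, the screen passes and $r^F_T=\hat c$. If the screen fails, $r^F_T$ is the fallback.

**Theorem 3.1 (Frequentist Coverage of Screened Projection).** *Let Assumption 3.1 hold and let the restrictions be arbitrary. Then $r^F_T\le\chi$ in every sample, and:*

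*(a) If $M\to\infty$ with $T$, at any rate, then $r^F_T$ is uniformly valid with either fallback.*

*(b) There is a constant $\pi\in(0,1)$, depending only on $\alpha$ and $H$, with the following property. With the baseline fallback and fixed $M$, the left side of (3.1) for $r_T^F$ is at least*
$$1-\alpha-\epsilon-\exp\Big\{-M\,\Phi\big(\Phi^{-1}(\pi)+2\Phi^{-1}(\epsilon)\big)\Big\}\qquad\text{for every }\epsilon\in(0,1/2).$$

*Proof.* See Appendix A.2. ∎

The bound in (b) is numerically crude, but it involves neither $d$ nor the restrictions.

Two facts drive the proof. First, any two typical samples that pass the screen report almost the same directions $\hat g_j$, so these directions behave as if they were nonrandom. Second, switching can harm coverage only if the baseline radius fails on samples that the linear approximation would cover. In that case a bound lies below its true value on an entire ball of radius $\chi$. Gaussian isoperimetry shows that the draws detect such a ball with a probability that does not shrink with $d$.

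In some models the radius can also be reduced with no computation.

**Proposition 3.2 (A Fixed Radius for One Shock).** *Let Assumption 3.1 hold, with the eigenvalues of $\Sigma$ bounded away from zero over $\mathcal P$. Suppose the restrictions and $\lambda^H$ depend on $(\mu,B)$ only through $C_k(A)Be_1$ for $0\le k\le\bar k$, and that $s\equiv n(\bar k+1)<d$. Then the radius $\chi_{s,1-\alpha/(2H)}$ is uniformly valid. For uniform coverage of each $\lambda^H\in\mathcal I(\mu(P))$, the radius $\chi_{s,1-\alpha}$ suffices.*

*Proof.* See Appendix A.3. ∎

## 4. Robust Bayesian Credibility

Fix a prior for $\mu$ on $\Theta$, with posterior $\Pi_T$. The *robust credibility* $RC_T(r)$ is the infimum of the posterior probability of $\{\lambda^H\in CS_T(r)\}$ over all priors for $B$ given $\mu$ that respect the restrictions. By Giacomini and Kitagawa (2021, Theorem 1), or the proof of GMM's Theorem 5.1,
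$$RC_T(r)=\Pi_T\big(\mathcal I(\mu)\subseteq CS_T(r)\big).$$

GMM's calibrated radius, written so that it always exists, is
$$r^B_T=\min\big\{\chi,\ T^{-1}+\inf\{r\ge0:RC_T(r)\ge1-\alpha\}\big\}.$$
The proposed radius is
$$\hat r_T=\max\{r^F_T,r^B_T\}.$$
Since $r^F_T\le\hat r_T\le\chi$, the region $CS_T(\hat r_T)$ lies inside the baseline region and inherits the coverage bounds of Theorem 3.1. The next assumption is the one GMM use.

**Assumption 4.1.** $\Pi_T(E_T(\chi))=1-\alpha+o_p(1)$.

**Theorem 4.1 (Robust Credibility of Screened Projection).** *In every sample,*
$$RC_T(\hat r_T)\ge\min\{1-\alpha,\ \Pi_T(E_T(\chi))\}.$$
*Hence $RC_T(\hat r_T)\ge1-\alpha+o_p(1)$ under Assumption 4.1.*

*Proof.* The function $RC_T$ is nondecreasing. If $r^B_T<\chi$, then $RC_T(r^B_T)\ge1-\alpha$ by definition. Otherwise $\hat r_T=\chi$, and $\mu\in E_T(\chi)$ implies $\mathcal I(\mu)\subseteq CS_T(\chi)$. ∎

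## 5. Exact and Optimal Calibration

In this section $P\in\mathcal P$ is fixed, $\mu_0=\mu(P)$, $\Omega=\Omega(P)$, and Assumption 3.1 holds.

The restrictions are *semialgebraic* if $\{(\mu,B):B\in\mathcal R(\mu)\}$ is a finite union of sets defined by finitely many polynomial equalities and inequalities. This covers any finite list of sign, zero, long-run, elasticity and shape restrictions, on any number of shocks.

I use three standard facts (see van den Dries and Miller, 1996):

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- Semialgebraic functions are $C^2$ on the cells of a finite partition, which can be chosen compatible with finitely many given semialgebraic sets.
- As $t\downarrow0$, a nonnegative semialgebraic function of $t$ either stays bounded or eventually exceeds $t^{-a}$ for some $a>0$.

### 5.1. Regular points

Call $\mu_0$ *regular* if each $f_j$ is finite and $C^2$ near $\mu_0$, and either is constant there or has $\nabla f_j(\mu_0)\ne0$. For the nonconstant bounds, put
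$$\sigma_j=|\Omega^{1/2}\nabla f_j(\mu_0)|,\qquad g_j=\Omega^{1/2}\nabla f_j(\mu_0)/\sigma_j .$$
Let $\Psi$ be the distribution function of $\max_jg_j'Z$ over these bounds, and let $c^*$ be its $1-\alpha$ quantile. Bonferroni's inequality gives $c^*\le\Phi^{-1}(1-\alpha/(2H))$.

**Assumption 5.1 (Bernstein–von Mises).** The total variation distance between the posterior of $\sqrt T(\mu-\hat\mu_T)$ and $\mathcal N(0,\Omega)$ is $o_p(1)$.

**Theorem 5.1 (Exact Coverage and Exact Credibility).**

*(a) Let $\mu_0$ be regular, with at least one nonconstant bound. For any $M$ and either fallback, the screen passes with probability tending to one, $r^F_T\overset{p}{\to}c^*$, and the coverage of $CS_T(r_T^F)$ tends to $1-\alpha$. Under Assumption 5.1, also $\hat r_T\overset{p}{\to}c^*$ and*
$$P\big(\mathcal I(\mu_0)\subseteq CS_T(\hat r_T)\big)\to1-\alpha,\qquad RC_T(\hat r_T)\overset{p}{\to}1-\alpha .$$

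*(b) For semialgebraic restrictions, the nonregular points of $\Theta$ lie in a semialgebraic set of dimension at most $d-1$.*

*Proof.* (a) With probability tending to one, a constant bound has $\phi_j=\ell_j$ on $\{|z|\le\kappa_T\}$. It then passes both checks and is covered at every radius.

For a nonconstant bound, Taylor's theorem gives, uniformly in $|z|\le\kappa_T$,
$$\phi_j(z)=\phi_j(0)+T^{-1/2}\nabla f_j(\hat\mu_T)'\hat\Omega_T^{1/2}z+O_p(\kappa_T^2/T).$$
Hence $\sqrt Ta_j\overset{p}{\to}\sigma_jg_j$ and $\sup_{|z|\le\kappa_T}|\phi_j-\ell_j|=O_p(\kappa_T^2/T)$. The tolerance $|a_j|/\kappa_T$ is of exact order $1/(\kappa_T\sqrt T)$, and $\kappa_T^3/\sqrt T\to0$. So the screen passes with probability tending to one, and $\hat c\overset{p}{\to}c^*$.

The same expansion gives $U_j(r)=\phi_j(0)+(r\sigma_j+o_p(1))/\sqrt T$, uniformly in $r\le\chi$. The identified set at the parameter with coordinate $z$ therefore lies in $CS_T(r)$ if and only if $\max_jg_j'z\le r+o_p(1)$, with an error that is uniform over bounded $z$.

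The coordinate of $\mu_0$ converges in distribution to $Z$. Thus any radius that converges in probability to $c^*$ has limiting coverage $\Psi(c^*)=1-\alpha$.

Under Assumption 5.1 the posterior of $z$ also converges to the law of $Z$, so $RC_T(r)\overset{p}{\to}\Psi(r)$ for each $r\in(0,\chi]$. The function $\Psi$ is continuous and strictly increasing on $(0,\infty)$. Hence $r^B_T\overset{p}{\to}c^*$, and the remaining claims follow.

(b) Take a cell partition compatible with $\Theta$ on whose cells in $\Theta$ all the $f_j$ are $C^2$. Refine it to be compatible with the sets $\{\nabla f_j=0\}$. Every point of an open cell in $\Theta$ is then regular. ∎

### 5.2. Arbitrary points

Nonregular points can matter in applications. They arise when restrictions tie or when the identified set collapses. With overidentifying equalities, every point of $\Theta$ may be nonregular.

Let $q^\Omega_T$ denote $q_T$ with $\Omega$ in place of $\hat\Omega_T$, and define
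$$r^*(P)=\sup_{C>0}\ \liminf_{T\to\infty}\ \sup_{|y-\mu_0|\le C/\sqrt T}q^\Omega_T(y).$$

**Theorem 5.2 (The Smallest Valid Radius).** *Let the restrictions be semialgebraic, and let $\mu_0$ be regular or not.*

*(a) $r^L_T\overset{p}{\to}\max\{r_0,r^*(P)\}$. With the local fallback, $r^F_T\le r^L_T+o_p(1)$.*

*(b) Suppose $P$ is a stable Gaussian VAR with nonsingular $\Sigma$, and $\mathcal P$ contains the Gaussian VARs with parameters in $\Theta$ near $\mu_0$. Then every uniformly valid radius $\tilde r_T$ satisfies*
$$\liminf_{T\to\infty}P\big(\tilde r_T>r^*(P)-\epsilon\big)>0\qquad\text{for all }\epsilon\in(0,r^*(P)).$$

*Proof.* See Appendix A.4. ∎

So no uniformly valid radius can converge in probability to a constant below $r^*(P)$. The local fallback attains this limit, up to the floor, at all parameter values at once. The next result bounds the limit.

**Theorem 5.3 (Effective Degrees of Freedom).** *Let the restrictions be semialgebraic. For each $s\in\{1,\dots,d-1\}$ there is a closed semialgebraic set $N_s$ of dimension at most $d-s$, depending only on the restrictions and on $\lambda^H$, such that $\mu_0\notin N_s$ implies $r^*(P)<\chi$ and*
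$$r^*(P)\le\chi_{s,1-\alpha/(2H)}\le\sqrt s+\sqrt{2\log(2H/\alpha)} .$$

*Proof.* See Appendix A.5. ∎

The case $s=d-1$ shows that the baseline radius is needed at most on finitely many curves and points.

## 6. Implementation and an Example

### 6.1. The screen as an optimization problem

For $j\le H$, the upper check compares $\phi_j(0)+|a_j|/\kappa_T$ with the value of
$$\sup_{z,B}\ \lambda_j(A,B)-a_j'z\quad\text{s.t.}\quad \mu=\hat\mu_T+\hat\Omega_T^{1/2}z/\sqrt T,\ \ BB'=\Sigma,\ \ B\in\mathcal R(\mu),\ \ |z|\le\kappa_T .$$
For $j>H$, replace $\lambda_j$ by $-\lambda_{j-H}$. This is GMM's baseline program with a larger radius and a linear term in the objective.

The draws in the lower check come from the Gaussian approximation to the posterior, which GMM's calibration already uses. With the baseline fallback, no coverage probability is simulated at any hypothetical parameter value. The local fallback does require such a search, but only when the screen fails.

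### 6.2. An SVAR with tied sign restrictions

Take a Gaussian VAR(1) with $n=m+2$ variables, $m\ge2$, and $\Sigma=I_n$. Let $A_{i2}=-1$ for $i\ge3$, and let all other entries of $A$ be zero. With $b=Be_1$, impose
$$b_1\ge0,\qquad b_2\ge-\tfrac12,\qquad b_i=0\ \text{ and }\ e_i'Ab\ge0\quad(i\ge3).$$
The coefficient of interest is $b_2$, and its identified set is $[-1/2,0]$. Let $\zeta\sim\mathcal N(0,I_m)$, and let $\zeta_+$ be its coordinatewise positive part.

**Proposition 6.1.** *In this example, let Assumption 5.1 hold and let $M\to\infty$.*

*(a) $r^*(P)$ is the $1-\alpha$ quantile of $|\zeta_+|$. With the local fallback, $\hat r_T\le r^*(P)+o_p(1)$, and the coverage of $CS_T(\hat r_T)$ tends to $1-\alpha$.*

*(b) The coverage of GMM's calibrated region $CS_T(r^B_T)$ has limit superior at most $2^{-m}+(\log(1/\alpha))^m/m!$.*

*Proof.* Near $\mu_0$, the admissible $(b_1,b_2)$ form an arc of an ellipse close to the unit circle. The arc runs from $b_2=-1/2$ to $b_2/b_1=\min_{i\ge3}(-A_{i1}/A_{i2})$. So the lower bound is constant, and locally uniformly in $x$,
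$$\sqrt Tf_1(\mu_0+x/\sqrt T)\to\min_{i\ge3}x_i ,$$
where $x_i$ is the coordinate corresponding to $A_{i1}$. The variable $Y_{1t}$ has unit variance and is uncorrelated with the others. Hence these $m$ coordinates of $\sqrt T(\hat\mu_T-\mu_0)$ converge in distribution to $\zeta$.

(a) The limit function has no local maximum. If $y_T=\mu_0+u_T/\sqrt T$ with $u_T\to u$, the rescaled set $\sqrt T(\{f_1\ge f_1(y_T)\}-y_T)$ therefore converges to
$$\{x:\min_i(u_i+x_i)\ge\min_iu_i\}.$$
This set contains $\{x:x_i\ge0\text{ for all }i\ge3\}$, with equality when $u=0$. Lemma A.1 gives the formula for $r^*(P)$, which is at least $r_0$.

In the limit a posterior draw has coordinates $\zeta+\tilde\zeta$, with $\tilde\zeta$ an independent copy of $\zeta$. Their minimum is at most that of $\zeta+\tilde\zeta_+$, a point at distance $|\tilde\zeta_+|$ from the estimate. Hence $r^B_T\le r^*(P)+o_p(1)$, and Theorem 5.2 gives the same bound for $\hat r_T$. By (A.1) the limiting coverage is at most $\Pr(|\zeta_+|\le r^*(P))=1-\alpha$. Theorem 3.1 gives the reverse inequality.

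(b) The posterior probability of $\{\sqrt Tf_1>-\tau\}$ converges in distribution to $\prod_i\Phi(\zeta_i+\tau)$. Suppose that $\min_i\zeta_i<0$ and $\prod_i\Phi(\zeta_i)<\alpha$. For small $\tau>0$, the band at radius zero then ends below $-\tau/\sqrt T$, and a band ending at $-\tau/\sqrt T$ already has credibility above $1-\alpha$. The calibrated band therefore misses zero.

The two conditions fail with probabilities $2^{-m}$ and $\Pr(\mathrm{Gamma}(m,1)\le\log(1/\alpha))$. The latter is at most $(\log(1/\alpha))^m/m!$. ∎

For $m=5$ and $\alpha=0.32$, we have $d=77$. The baseline radius is about 9.1, the optimal radius is about 1.7, and the bound in (b) is below 0.05.

The example also shows that the order $\sqrt s$ in Theorem 5.3 cannot be improved. The $m$ restrictions tie on a manifold of dimension $d-m+1$, which has points outside $N_m$ arbitrarily near $\mu_0$. At such points Lemma A.1 shows that $r^*$ is at least nearly the quantile in (a). That quantile is asymptotic to $\sqrt{m/2}$ as $m$ grows.

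## 7. Conclusion

The generality of projection inference does not require its conservative radius. A linearity screen, built from programs of the kind already used for projection, gives a region that is never larger than the baseline and keeps both guarantees under arbitrary restrictions. The region is exact for a frequentist and for a robust Bayesian at regular points.

At singular points of semialgebraic models, the smallest valid radius is attainable and is controlled by the codimension of the singularity. Whether it can be attained there at a cost polynomial in $d$ remains open.

## Appendix: Proofs

### A.1. Coverage as a distance to closed sets

Let $\gamma$ be the law of $Z$. Let $\mathcal S$ be the space of $2H$-tuples $S=(S_j)$ of closed subsets of $\mathbb R^d$ that contain the origin. Give it the weakest topology that makes all the maps $S\mapsto\mathrm{dist}(x,S_j)$ continuous. This space is compact and metrizable. Convergence in it is ordinary set convergence, and the distance functions converge locally uniformly (Rockafellar and Wets, 1998, Chapter 4).

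For positive definite $W$, put
$$G(S,W,x)=\max_j\min_{u\in S_j}|x-u|_W ,$$
and let $q(S,W)$ be the lower $1-\alpha$ quantile of $G(S,W,W^{1/2}Z)$.

**Lemma A.1.**

*(a) The functions $G$ and $q$ are jointly continuous, and $q\le\chi$.*

*(b) The variable $G(S,W,W^{1/2}Z)$ has no atom in $(0,\infty)$.*

*(c) If each $S_j$ contains a linear subspace of codimension $s$, with $1\le s<d$, then $q(S,W)\le\chi_{s,1-\alpha/(2H)}$ and $q(S,W)<\chi$.*

*Proof.* (a) Set convergence does not depend on the norm, and $|x|_{W_k}/|x|_W\to1$ uniformly when $W_k\to W$. So $G$ is continuous. The law of $G(S,W,W^{1/2}Z)$ has an interval as its support, because it is a continuous image of a measure with support $\mathbb R^d$. Its quantile function is thus continuous on $(0,1)$, and convergence in distribution implies convergence of the quantile. Finally, $0\in S_j$ gives $G\le|x|_W$ and hence $q\le\chi$.

(b) A Lipschitz function has zero gradient almost everywhere on each level set. Where a distance function is positive, it decreases at a nonzero rate toward a nearest point. Its positive level sets are therefore Lebesgue null.

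(c) The distance from $W^{1/2}Z$ to each subspace has the $\chi_s$ distribution, and Bonferroni's inequality gives the first bound. Outside finitely many proper subspaces, $G<|x|_W$. So the open set $\{G<\chi\}$ contains $\{|x|_W<\chi\}$ and one of its boundary points. Its probability exceeds $1-\alpha$, which gives $q<\chi$. ∎

For $y\in\mathbb R^d$, let
$$L_j(y)=\Big\{\mu:\limsup_{\tilde\mu\to\mu}f_j(\tilde\mu)\ge f_j(y)\Big\},$$
where $\tilde\mu=\mu$ is allowed in the limit. This set is closed and contains $y$. Define
$$S(y,t)=\big((L_j(y)-y)/t\big)_{j\le 2H},\qquad S_T(y)=S(y,T^{-1/2}),$$
$$D_T(y)=G\big(S_T(y),\hat\Omega_T,\sqrt T(\hat\mu_T-y)\big).$$
Then
$$D_T(y)<r\ \Longrightarrow\ \mathcal I(y)\subseteq CS_T(r)\ \Longrightarrow\ D_T(y)\le r. \tag{A.1}$$
The first implication holds because each $L_j(y)$ then meets the interior of $E_T(r)$. The second holds because a maximizing sequence for $f_j$ on $E_T(r)$ has a limit point in $L_j(y)$.

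Applied to the ellipsoid in the definition of $q_T$, (A.1) gives $q_T(y)=q(S_T(y),\hat\Omega_T)$.

Similarly, $c(g)=\max\{r_0,q(S^g,I)\}$, where $S^g_j=\{x:g_j'x\ge0\}$. By Lemma A.1, $c$ is continuous on the compact set of tuples of unit or zero vectors. Since $d\ge2$, it also satisfies $c(g)<\chi$.

### A.2. Proof of Theorem 3.1

The bounds just obtained give $r^F_T\le\chi$.

Take a subsequence of sample sizes, and $P_T\in\mathcal P$, along which the noncoverage probability converges to the limit superior of its worst case. It suffices to bound this limit, and we may pass to further subsequences. Write $\mu_T=\mu(P_T)$ and assume $\Omega(P_T)\to\Omega$.

*Step 1: the fallbacks.* Use the nonrandom coordinates $x=\Omega^{-1/2}\sqrt T(\mu-\mu_T)$, and let $\psi_{jT}(x)$ denote $f_j$ in these coordinates. The point $z$ of the algorithm has coordinate
$$x=Z_T+R_Tz,\qquad Z_T\overset{d}{\to}Z,\qquad R_T=\Omega^{-1/2}\hat\Omega_T^{1/2}\overset{p}{\to}I .$$
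By compactness, assume $\Omega^{-1/2}S_T(\mu_T)\to S$. Put $G(x)=G(S,I,x)$ and $\rho=\max\{r_0,q(S,I)\}$. Lemma A.1(a) gives
$$D_T(\mu_T)=G(Z_T)+o_p(1),\qquad q_T(\mu_T)\overset{p}{\to}q(S,I).$$
Since $\rho>0$, Lemma A.1(b) gives $\gamma(G\ge\rho)\le\alpha$. By (A.1) and the portmanteau theorem,
$$r_T\ge\rho-o_p(1)\ \Longrightarrow\ \limsup_TP_T\big(\mathcal I(\mu_T)\not\subseteq CS_T(r_T)\big)\le\alpha. \tag{A.2}$$
Both fallbacks satisfy the premise. For $r^L_T$, this is because $\mu_T\in E_T(\kappa_T)$ with probability tending to one.

*Step 2: outcomes that pass agree on the directions.* Choose $\eta_T\to0$ so slowly that the event
$$\{|Z_T|\le\sqrt{\kappa_T},\ \|R_T-I\|\le\eta_T\}$$
has probability tending to one. Let $\mathcal G_T$ be the part of this event on which the screen passes. If $\mathcal G_T$ is empty for infinitely many $T$, Step 1 proves both (a) and (b). So assume it is nonempty.

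For large $T$, every outcome in $\mathcal G_T$ has three properties:

- Its upper check holds on $\{|x|\le3\kappa_T/4\}$.
- Its axis points lie in that ball.
- The convex hull of its axis points contains $\{|z|\le\kappa_T/(2\sqrt d)\}$, and hence $\{|x|\le1\}$.

View $\ell_j$ as an affine function of $x$. Its slope is $\beta_j=(R_T')^{-1}a_j$, and $|a_j|\le2|\beta_j|$. Take two outcomes in $\mathcal G_T$ and mark the second by $\circ$. At the axis points of the first,
$$\ell_j-2|\beta_j|/\kappa_T\ \le\ \psi_{jT}\ \le\ \ell_j^\circ+2|\beta_j^\circ|/\kappa_T .$$
The inequality between the outer terms is affine, so it extends to $\{|x|\le1\}$. Exchanging the two outcomes bounds $|\ell_j-\ell_j^\circ|$ on that ball, and therefore
$$|\beta_j-\beta_j^\circ|\le2(|\beta_j|+|\beta_j^\circ|)/\kappa_T .$$
Thus either both slopes vanish, or neither does and their directions differ by at most $8/\kappa_T$. Moreover, $\hat g_j$ differs from the direction of $\beta_j$ by at most $2\eta_T$.

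Fix one outcome in each $\mathcal G_T$ and pass to a subsequence along which its directions converge. We obtain nonrandom unit or zero vectors $g_j$ such that, uniformly on $\mathcal G_T$,
$$\hat g\to g,\qquad \hat c\to c\equiv c(g).$$
For large $T$, we also have $a_j=0$ on $\mathcal G_T$ exactly when $g_j=0$.

*Step 3: the draws detect departures from half-spaces.* Define the open sets
$$O_j=\{x\notin S_j:\ g_j=0\text{ or }g_j'x>0\},\qquad O=\textstyle\bigcup_jO_j .$$
Let $\tilde O_j$ be open, with compact closure in $O_j$. For large $T$ it is disjoint from the rescaled set $L_j(\mu_T)$, so $\psi_{jT}(x)<\psi_{jT}(0)$ on $\tilde O_j$.

Suppose that on $\mathcal G_T$ a draw $x=Z_T+R_T\xi_m$ lies in $\tilde O_j$. For large $T$ it satisfies $|\xi_m|\le\kappa_T$. The lower check at $x$ and the upper check at $0$ give
$$\psi_{jT}(x)-\psi_{jT}(0)\ge\beta_j'x-4|\beta_j|/\kappa_T\ge0 .$$
The last inequality holds for large $T$ because either $\beta_j=0$ or $g_j'x$ is bounded away from zero on $\tilde O_j$. This is a contradiction, so no draw lies in $\bigcup_j\tilde O_j$ on $\mathcal G_T$.

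Apply the portmanteau theorem to the first $M_0$ draws and let $\tilde O_j\uparrow O_j$. For any fixed $M_0$ that is eventually at most $M$,
$$\limsup_TP_T(\text{pass})\le\mathbb E\big[(1-\gamma(O-Z))^{M_0}\big]. \tag{A.3}$$

*Step 4: proof of (a).* If $O$ is nonempty, let $M_0\to\infty$ in (A.3). The screen then passes with vanishing probability, and Step 1 applies.

If $O$ is empty, then $S_j\supseteq S^g_j$ for all $j$, because $S_j$ is closed. Hence $c\ge\rho$. So $r^F_T\ge\rho-o_p(1)$ whether or not the screen passes, and (A.2) applies.

*Step 5: proof of (b).* Let $\mathcal K=\{x:\max_j(-g_j'x)<c\}$, so that $\gamma(\mathcal K)\ge1-\alpha$. The true parameter has $z$-coordinate $z_0=-R_T^{-1}Z_T$. On $\mathcal G_T$, the upper check at $z_0$ and the lower check at $\hat c\hat g_j$ give
$$f_j(\mu_T)\le\phi_j(0)+|a_j|(\hat g_j'z_0+1/\kappa_T),\qquad U_j(\hat c)\ge\phi_j(0)+|a_j|(\hat c-1/\kappa_T).$$
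Noncoverage on $\mathcal G_T$ thus requires $\max_j(-g_j'Z_T)\ge c-o_p(1)$. Noncoverage after a failed screen requires $G(Z_T)\ge\chi-o_p(1)$. By Lemma A.1(b), the limiting noncoverage probability is at most
$$\gamma\big(\mathcal K^c\cup\{G\ge\chi\}\big)\le\alpha+\gamma(\mathcal A),\qquad \mathcal A=\mathcal K\cap\{G>\chi\}.$$
If $\gamma(\mathcal A)\le\epsilon$, we are done.

Suppose instead that $\gamma(\mathcal A)>\epsilon$. By Step 1, the limiting noncoverage probability is also at most $\alpha+\limsup_TP_T(\text{pass})$. It remains to bound (A.3).

Let $\bar c_d=\max_gc(g)$, which does not depend on $r_0$, and put
$$\pi=\inf_{d\ge2}\ \gamma\{w\in\mathbb R^d:\ |w|<\chi_{d,1-\alpha},\ w_1>\bar c_d\}.$$
Each term is positive because $\bar c_d<\chi_{d,1-\alpha}$. Since $\bar c_d\le\Phi^{-1}(1-\alpha/(2H))$, the central limit theorem for $\sum_{i\ge2}w_i^2$ shows that the terms have limit inferior at least $(1-\alpha)\alpha/(2H)$. Hence $\pi>0$, and it depends only on $\alpha$ and $H$.

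Take $\bar x\in\mathcal A$, and $j$ with $\mathrm{dist}(\bar x,S_j)>\chi$. Let $e=g_j$, or any unit vector if $g_j=0$. Since $g_j'\bar x>-c$, we have $\bar x+w\in O_j$ whenever $|w|<\chi$ and $e'w>c$. Thus $\gamma(O-\bar x)\ge\pi$.

The Neyman–Pearson lemma for $\mathcal N(\bar x,I)$ against $\mathcal N(x,I)$ now gives, for every $x$,
$$\gamma(O-x)\ge\Phi\big(\Phi^{-1}(\pi)-\mathrm{dist}(x,\mathcal A)\big).$$

The Gaussian isoperimetric inequality (Borell, 1975) states that, for $t\ge0$,
$$\Pr(\mathrm{dist}(Z,\mathcal A)\le t)\ge\Phi\big(\Phi^{-1}(\gamma(\mathcal A))+t\big).$$
At $t=-2\Phi^{-1}(\epsilon)$ the right side is at least $1-\epsilon$. So the right side of (A.3), with $M_0=M$, is at most
$$\epsilon+\exp\big\{-M\,\Phi(\Phi^{-1}(\pi)+2\Phi^{-1}(\epsilon))\big\}. \qquad\blacksquare$$

### A.3. Proof of Proposition 3.2

Let $B$ be admissible at $\mu=\mu(P)$, and put $b=Be_1$. Let $\theta_k=C_k(A)b$, with $\theta_k=0$ for $k<0$. Consider the perturbations $w=(\Delta A,\Delta\Sigma)$ that satisfy
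$$\sum_{l=1}^p\Delta A_l\,\theta_{k-l}=0\quad(1\le k\le\bar k),\qquad \Delta\Sigma\,\Sigma^{-1}b=0 .$$
These are $s$ linear equations, so their solutions contain a subspace $V$ of codimension $s$.

There is $\delta>0$, common to all $P$, such that $\Sigma+\Delta\Sigma$ is positive definite when $|w|<\delta$. For such $w\in V$ we have $(\Sigma+\Delta\Sigma)^{-1}b=\Sigma^{-1}b$, and so $b'(\Sigma+\Delta\Sigma)^{-1}b=1$. Hence $b$ is the first column of some $\tilde B$ with $\tilde B\tilde B'=\Sigma+\Delta\Sigma$.

The recursion $\theta_k=\sum_lA_l\theta_{k-l}$ shows that $\theta_0,\dots,\theta_{\bar k}$ are unchanged by the perturbation. Therefore
$$\lambda^H(A,B)\in\mathcal I(\mu+w)\qquad\text{for all }w\in V\text{ with }|w|<\delta .$$

Along any sequence of distributions and admissible matrices, the $\hat\Omega_T$-distance from $\sqrt T(\hat\mu_T-\mu)$ to $V$ is asymptotically $\chi_s$. The nearest point corresponds to $w=O_p(T^{-1/2})$. This proves the claim about $\lambda^H$.

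For the identified set, let $B$ run through a maximizing sequence for $f_j(\mu)$, and let $V_j$ be a limit point of the resulting subspaces. Then $\mu+w\in L_j(\mu)$ for all $w\in V_j$ with $|w|<\delta$. Hence each limit set $S_j$ in Step 1 of Appendix A.2 contains a subspace of codimension $s$. Lemma A.1(c) and (A.2) complete the proof. ∎

### A.4. Proof of Theorem 5.2

Write $r^*=r^*(P)$.

(a) By Lemma A.1(a) and the compactness of $\mathcal S$, we have $\sup_y|q_T(y)-q^\Omega_T(y)|=o_p(1)$. For each fixed $C$, with probability tending to one,
$$\{|y-\mu_0|\le C/\sqrt T\}\subseteq E_T(\kappa_T)\subseteq\{|y-\mu_0|\le\kappa_T^2/\sqrt T\}.$$
The first inclusion gives $r^L_T\ge\max\{r_0,r^*\}-o_p(1)$.

For the upper bound, fix $\epsilon>0$. The compact set $\{S:q(S,\Omega)\ge r^*+2\epsilon\}$ lies in the open set $\{S:q(S,\Omega)>r^*+\epsilon\}$. So there is a finite union $\mathcal U$ of basic open sets that lies between them.

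A basic open set is defined by finitely many strict inequalities on distances $\mathrm{dist}(x,S_j)$ from fixed points $x$. Hence $\{(y,t):t>0,\ S(y,t)\in\mathcal U\}$ is semialgebraic, although $q$ need not be. So is the function
$$\varphi(t)=\min\Big\{1/t,\ \inf\{|y-\mu_0|/t:\ S(y,t)\in\mathcal U\}\Big\}.$$

Suppose $\varphi$ were bounded by some $C$ near zero. For all large $T$ there would be $y$ with $|y-\mu_0|\le(C+1)/\sqrt T$ and $q^\Omega_T(y)>r^*+\epsilon$. This contradicts the definition of $r^*$.

Therefore $\varphi(t)\ge t^{-a}$ near zero for some $a>0$, and $\varphi(T^{-1/2})>\kappa_T^2$ for large $T$. It follows that $q^\Omega_T(y)<r^*+2\epsilon$ whenever $|y-\mu_0|\le\kappa_T^2/\sqrt T$. This proves the convergence of $r^L_T$.

If the screen passes, the upper check shows that, in $z$-coordinates,
$$L_j(\hat\mu_T)\subseteq\{z:\hat g_j'z\ge-1/\kappa_T\}\cup\{z:|z|\ge\kappa_T\}.$$
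The sets on the right approach $S^{\hat g}_j$ uniformly in $\hat g$. The function $q$ is uniformly continuous on $\mathcal S$, and it cannot increase when the sets grow. Hence
$$r^L_T\ge\max\{r_0,q_T(\hat\mu_T)\}\ge\hat c-o(1).$$
If the screen fails, $r^F_T=r^L_T$.

(b) There are points $y_T=\mu_0+O(T^{-1/2})$ with $q^\Omega_T(y_T)>r^*-\epsilon/2$ for all large $T$. They lie in $\Theta$, since $q^\Omega_T$ vanishes outside it. Let $P_T$ be the Gaussian VAR with parameter $y_T$. By local asymptotic normality of the stable Gaussian VAR, $P_T$ is contiguous to $P$.

Suppose $P(\tilde r_T>r^*-\epsilon)\to0$ along a subsequence. By contiguity the same holds under $P_T$, and $\hat\Omega_T\overset{p}{\to}\Omega$ under $P_T$. Assumption 3.1 then gives $\Omega(P_T)\to\Omega$.

Pass to a further subsequence with $S_T(y_T)\to S$, so that $q(S,\Omega)\ge r^*-\epsilon/2$. By (A.1), the limit superior of the coverage under $P_T$ is at most
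$$\Pr\big(G(S,\Omega,\Omega^{1/2}Z)\le r^*-\epsilon\big)<1-\alpha .$$
This contradicts uniform validity. ∎

### A.5. Proof of Theorem 5.3

I use the existence of Thom stratifications (Loi, 1998, Theorem 2.2), in the following form.

*Let $\Gamma$ be a closed semialgebraic set and $F:\Gamma\to\mathbb R$ a continuous semialgebraic function. Then $\Gamma$ has a finite partition into semialgebraic $C^1$ manifolds, called strata, on each of which $F$ is $C^1$ with constant rank, and for which the following holds. Let $V(\omega)$ be the kernel at $\omega$ of the differential of $F$ restricted to the stratum of $\omega$. If $\omega_k\to\omega$ in $\Gamma$ and $w\in V(\omega)$, then $\mathrm{dist}(w,V(\omega_k))\to0$.*

Apply this to the closure $\Gamma_j$ of $\{(\mu,v)\in\mathbb R^{d+1}:v\le f_j(\mu)\}$, with $F(\mu,v)=v$. For $y\in\Theta$,
$$L_j(y)=\{\mu:(\mu,f_j(y))\in\Gamma_j\}.$$
Each $V(\omega)$ is a subspace of $\mathbb R^d\times\{0\}$, which I identify with $\mathbb R^d$.

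Let $N_s$ be the closure of the projection onto $\mathbb R^d$ of all strata, over all $j$, that have dimension at most $d-s$. It is semialgebraic and has dimension at most $d-s$.

Let $\mu_0\notin N_s$. We may assume $r^*(P)>0$. There are $t_k\downarrow0$ and $y_k\to\mu_0$, with $y_k\in\Theta$, such that
$$S(y_k,t_k)\to S,\qquad q(S,\Omega)=r^*(P),\qquad f_j(y_k)\to v_j\ \text{ for each }j .$$
Fix $j$. The point $\omega=(\mu_0,v_j)$ belongs to $\Gamma_j$, and its stratum has dimension at least $d-s+1$. So $V(\omega)$ has codimension at most $s$. By Lemma A.1(c), it suffices to show that $V(\omega)\subseteq S_j$.

Fix $w\in V(\omega)$ and $\epsilon>0$. Define the Lipschitz function
$$\delta_k(t)=\mathrm{dist}(y_k+tw,\,L_j(y_k)),\qquad 0\le t\le t_k ,$$
which vanishes at zero.

Suppose $\delta_k(t)>0$. Let $u$ be a nearest point of $L_j(y_k)$, and put
$$\nu=(y_k+tw-u)/\delta_k(t),\qquad \tilde\omega=(u,f_j(y_k))\in\Gamma_j .$$
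The level set of $F$ through $\tilde\omega$ within its stratum is a $C^1$ manifold with tangent space $V(\tilde\omega)$. Its projection onto $\mathbb R^d$ lies in $L_j(y_k)$. Since $u$ is a nearest point, $\nu\perp V(\tilde\omega)$.

Also $|u-y_k|\le2t_k|w|$, so $\tilde\omega\to\omega$ uniformly in $t$. For large $k$ this gives $\mathrm{dist}(w,V(\tilde\omega))\le\epsilon$, and hence $\nu'w\le\epsilon$. As $\tau\downarrow0$,
$$\delta_k(t+\tau)\le|y_k+(t+\tau)w-u|=\delta_k(t)+\tau\,\nu'w+o(\tau).$$
So the derivative of $\delta_k$ is at most $\epsilon$ wherever it exists and $\delta_k>0$. At an interior zero of $\delta_k$, the derivative is zero if it exists. Integrating gives
$$\mathrm{dist}\big(w,S_j(y_k,t_k)\big)=\delta_k(t_k)/t_k\le\epsilon .$$
Letting $k\to\infty$ and then $\epsilon\downarrow0$ shows that $w\in S_j$.

The last inequality in the theorem is the Gaussian concentration bound $\chi_{s,1-\beta}\le\sqrt s+\sqrt{2\log(1/\beta)}$. ∎
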